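# When Global Readout Helps Graph Neural Networks Express Local Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether global readout allows graph neural networks (GNNs) to express more *local* node classifiers. We answer this for arbitrary, sum, mean, and max aggregation, both for simple and for unrestricted GNNs. In seven of the eight cases readout can be eliminated. The exception is the standard architecture, with sum aggregation, ReLU, and rational weights. There, the local classifiers expressible with $k$ readouts are exactly those expressible without readout using $k$ nested if-then-else tests that ignore node labels. We show that every additional readout yields new local classifiers, already on connected unlabelled graphs. On unlabelled graphs, the local power of readout is exactly that of allowing piecewise linear combination functions to be discontinuous.

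## 1 Introduction

Graph neural networks (GNNs) classify a node by repeatedly collecting messages from its neighbours (Gilmer et al. 2017). In the basic *aggregate-combine* architecture (AC-GNNs), the outcome is determined by boundedly many rounds of colour refinement (Morris et al. 2019; Xu et al. 2019). To reach properties of distant nodes, Barceló et al. (2020) considered ACR-GNNs, whose layers also have a *global readout* over the whole graph.

Readout has since been studied mainly as a source of non-local properties. ACR-GNNs express all of the logic $\mathrm C^2$ (Barceló et al. 2020), further first-order properties (Hauke and Wałęga 2026a; Funk and Kojelis 2026), and polynomial constraints on global counts (Sälzer, Bergsträßer, and Lin 2026). Local properties have been used instead to compare aggregation functions (Schönherr and Lutz 2026) and activation functions (Benedikt et al. 2024; Barceló et al. 2026). Kuusisto and Lutz (2026) survey the area.

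Our starting point is the comparison of arbitrary, sum, mean, and max aggregation by Hauke and Wałęga (2026b). They prove that sum matches arbitrary aggregation in the presence of readout, and state that it does not in its absence. Their construction uses readout to obtain the size of the graph, which serves as the base of a numerical encoding. This suggests that readout may be useful even when the rest of the graph is irrelevant to the answer. We therefore ask:

- For which architectures does readout allow us to express additional local classifiers?
- When it does, which classifiers are gained, and how many readouts do they need?

Table 1 gives the answers. The architectures are those of Hauke and Wałęga (2026b), so readout and aggregation are of the same type.

| Aggregation | Unrestricted GNNs | Simple GNNs |
|---|---|---|
| arbitrary | nothing | nothing |
| sum | nothing | one level of label-free if-then-else per readout; all levels differ |
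| mean | nothing | nothing |
| max | nothing | nothing |

Table 1: What readout adds for local classifiers

As an example, let LEAF accept a node $v$ if more than half of the walks of length two from $v$ have a middle node adjacent to a leaf. This depends only on the nodes within distance three of $v$. A simple GNN with sum aggregation can express LEAF with one readout, and cannot express it without.

The entry for unrestricted sum corrects Proposition 10 of Hauke and Wałęga (2026b). For real-valued features it follows from known results (see Soeteman et al. 2026, Theorem 3.3); we show that natural numbers suffice. Thus the effect suggested by their results does exist, but it occurs for simple GNNs.

Closest to our question is the work of Soeteman et al. (2026), who ask whether node identifiers help to express properties that do not depend on them. Rosenbluth and Grohe (2026) use the graph size as an auxiliary input to recurrent GNNs. Our characterisation extends the language MPLang, which captures ReLU GNNs without readout (Geerts, Steegmans, and Van den Bussche 2022). Barceló et al. (2026) separate its classifiers from those obtained with truncated ReLU. The larger of their two classes, with rational weights, is the bottom level of our hierarchy.

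Section 2 fixes notation, and Section 3 treats the seven cases in which readout can be eliminated. Section 4 characterises the remaining case (Theorem 11). Section 5 shows that the resulting hierarchy is strict (Theorem 17), and Section 6 concludes.

## 2 Preliminaries

**Graphs** A *graph* $G=(V,E,\lambda)$ is finite, non-empty, simple, and undirected, with a labelling $\lambda:V\to\{0,1\}^d$ for a fixed $d$. It is *unlabelled* if all labels are zero. We write $N_G(v)$ for the set of neighbours of $v$, $|G|$ for the number of nodes, and $G\sqcup H$ for disjoint union. A *leaf* is a node of degree one.

**Graph Neural Networks** An ACR-GNN $\mathcal N$ with $L$ layers starts from $\lambda^{(0)}=\lambda$ and computes vectors
$$\lambda^{(i)}(v)=\mathsf{comb}_i\Big(\lambda^{(i-1)}(v),\ \mathsf{agg}_i\{\!\{\lambda^{(i-1)}(w)\}\!\}_{w\in N_G(v)},\ \mathsf{read}_i\{\!\{\lambda^{(i-1)}(w)\}\!\}_{w\in V}\Big).$$
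It returns the truth value $\mathcal N(G,v)=\mathsf{cls}(\lambda^{(L)}(v))$. In an AC-GNN the third argument is absent. A suffix $(\mathtt{sum})$, $(\mathtt{mean})$, or $(\mathtt{max})$ fixes both $\mathsf{agg}_i$ and $\mathsf{read}_i$. These three functions act coordinate-wise and return $\mathbf 0$ on the empty multiset.

A GNN is *simple* if
$$\mathsf{comb}_i(\mathbf x,\mathbf y,\mathbf z)=\mathsf{ReLU}(\mathbf x\mathbf A_i+\mathbf y\mathbf C_i+\mathbf z\mathbf D_i+\mathbf b_i)$$
with rational matrices and biases, and $\mathsf{cls}$ checks that all coordinates are at least (or above) a rational threshold. Layer $i$ is a *readout layer* if $\mathbf D_i\ne\mathbf 0$. We write simple ACR$_k$-GNN$(\mathtt{sum})$ when there are at most $k$ readout layers.

**Expressive Power** A *classifier* maps pointed graphs $(G,v)$ to truth values. We identify an architecture or a language with the set of classifiers it expresses, and write $\le$ and $<$ for inclusion and strict inclusion.

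**Colour Refinement and Logics** Colour refinement is given by $\mathsf{cr}^{(0)}(v)=\lambda(v)$ and $\mathsf{cr}^{(\ell+1)}(v)=(\mathsf{cr}^{(\ell)}(v),\{\!\{\mathsf{cr}^{(\ell)}(w)\}\!\}_{w\in N_G(v)})$. A classifier is *closed under* $\mathsf{cr}^{(\ell)}$ if its value on $(G,v)$ is a function of $\mathsf{cr}^{(\ell)}(v)$. The logic $\mathcal L\mathrm{GML}_\omega$ consists of the formulae of infinitary graded modal logic that have finite quantifier rank. We need only the following fact about it.

**Theorem 1.** *(Hauke and Wałęga 2026b, Theorems 8 and 9) A classifier is in $\mathcal L\mathrm{GML}_\omega$ if and only if it is closed under $\mathsf{cr}^{(\ell)}$ for some $\ell$. Moreover, simple AC-GNN $=$ AC-GNN $=\mathcal L\mathrm{GML}_\omega$.*

## 3 Local Classifiers and Elimination of Readout

In this section we establish the seven negative entries of Table 1. We adopt a weak notion of locality.

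**Definition 2.** *An isomorphism-invariant function $f$ on pointed graphs is* local *if $f(G,v)=f(G\sqcup H,v)$ for all $G$, $H$, and nodes $v$ of $G$. For a family $\mathcal F$ of classifiers, $\mathrm{Loc}(\mathcal F)$ consists of its local members.*

For GNNs, this coincides with stronger notions.

**Proposition 3.** *For an ACR-GNN with $L$ layers, the following are equivalent: its classifier is local; it is closed under $\mathsf{cr}^{(L)}$; it is in $\mathcal L\mathrm{GML}_\omega$.*

*Proof.* All nodes of a graph receive the same readout. By induction on $i$, two nodes of one graph with equal $\mathsf{cr}^{(i)}$ have equal $\lambda^{(i)}$. Applying this to $G\sqcup H$ shows that a local classifier is closed under $\mathsf{cr}^{(L)}$. The other implications follow from Theorem 1, since each $\mathsf{cr}^{(\ell)}$ is local. □

We turn to sum. In place of the graph size, a sender can use a bound on the degrees of its receivers, which it can compute locally.

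**Theorem 4.** *AC-GNN$(\mathtt{sum})=\mathcal L\mathrm{GML}_\omega$, even if all features must be natural numbers.*

*Proof.* By Theorem 1, it suffices to compute $\mathsf{cr}^{(\ell)}$. Number all colours injectively, and let $c_i(w)$ be the number of $\mathsf{cr}^{(i)}(w)$. Three initial layers compute $c_0(w)$ and, in turn, the constant $1$, the degree, and $s(w)=\sum_{u\in N_G(w)}\deg(u)$. Once $c_i(w)$ is known, $w$ also stores $j(w)!$, where $j(w)=2^{s(w)}(2c_i(w)+1)$.

A node $v$ receives $\sum_{j\ge1}m_j\cdot j!$, where $m_j$ counts its neighbours $w$ with $j(w)=j$. If there is such a neighbour, then $m_j\le\deg(v)\le s(w)<j$. Representations in the factorial number system are unique, so the sum determines every $m_j$. Since $j(w)$ determines $c_i(w)$, a combination function can compute $c_{i+1}(v)$. □

Hence Proposition 10 and the first half of Corollary 11 of Hauke and Wałęga (2026b) do not hold as stated. They rest on a lower bound of Grohe and Rosenbluth (2024), whose combination functions are feedforward networks. With arbitrary ones, the property used there is expressible: $v$ has a neighbour of larger degree if and only if $\sum_{w\in N_G(v)}\deg(w)!\ge(\deg(v)+1)!$.

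For mean and max, we add components to the input until each readout takes a value fixed in advance. Let $\mathcal C$ be a non-empty class of graphs closed under $\sqcup$. A subclass $\mathcal C'$ is *cofinal* in $\mathcal C$ if it is closed under $\sqcup$ and for every $G\in\mathcal C$ there is $H$ with $G\sqcup H\in\mathcal C'$. This relation is transitive.

**Lemma 5.** *Let $f$ be a local function with values in a finite-dimensional vector space over $\mathbb Q$. There is $\mathbf r$ such that the graphs of $\mathcal C$ on which $f$ has mean $\mathbf r$ form a cofinal subclass. The same holds for maximum if $f$ is a local function with finitely many values in $\mathbb R^p$.*

*Proof.* In both cases the subclass is closed under $\sqcup$, whatever $\mathbf r$ is.

Let $\bar f(G)$ be the mean of $f$ over $G$. Choose $G_1,\dots,G_s\in\mathcal C$ such that every $\bar f(G)$, for $G\in\mathcal C$, is a rational affine combination $\sum_i\alpha_i\bar f(G_i)$. Put $\mathbf r=\frac1s\sum_i\bar f(G_i)$. For such a $G$ we have
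$$\mathbf r=\varepsilon\bar f(G)+\sum_i\Big(\frac1s-\varepsilon\alpha_i\Big)\bar f(G_i).$$
For a small rational $\varepsilon>0$, the coefficients are positive rationals with sum $1$. Take a disjoint union of copies of $G,G_1,\dots,G_s$ in which these coefficients are the respective proportions of nodes. It has mean $\mathbf r$.

For maximum, choose $G_0\in\mathcal C$ on which $f$ takes every value that it takes on $\mathcal C$. Let $\mathbf r$ be the maximum over $G_0$, and extend $G$ to $G\sqcup G_0$. □

**Proposition 6.** *Let $\mathcal N$ be an ACR-GNN whose classifier is local. Assume that either*

- *all readouts are* $\mathtt{mean}$*, and all aggregation and combination functions map rational inputs to rational outputs, or*
- *$\mathcal N$ is an ACR-GNN$(\mathtt{max})$.*

*Then replacing the readouts by suitable constants yields an equivalent AC-GNN, which is simple if $\mathcal N$ is.*

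*Proof.* Let $\mathcal C_0$ contain all graphs. Suppose that the first $i-1$ readouts have been replaced. The features after layer $i-1$ are then local. They are rational in the first case, and take finitely many values in the second. Lemma 5 gives a constant $\mathbf r_i$ and a class $\mathcal C_i$ cofinal in $\mathcal C_{i-1}$. Replace the $i$th readout by $\mathbf r_i$. In a simple GNN, this adds the rational vector $\mathbf r_i\mathbf D_i$ to the bias.

The resulting AC-GNN has the same features as $\mathcal N$ on all graphs of $\mathcal C_L$. This class is cofinal and both classifiers are local, so they agree on all graphs. □

The first item allows any aggregation with rational values. In particular, adding *mean* readout to a simple AC-GNN$(\mathtt{sum})$ gives no new local classifiers.

**Theorem 7.** *With arbitrary, sum, mean, or max aggregation, $\mathrm{Loc}($ACR-GNN$)=$ AC-GNN. With arbitrary, mean, or max aggregation, the same holds for simple GNNs.*

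*Proof.* Every AC-GNN is local, so only one inclusion needs proof. For arbitrary aggregation use Proposition 3 and Theorem 1, and for sum use Proposition 3 and Theorem 4. Proposition 6 covers max, and simple GNNs with mean.

It remains to treat mean with real features. Define $\rho^{(\ell)}$ like $\mathsf{cr}^{(\ell)}$, but record only the relative frequencies in each non-empty multiset. As in Proposition 3, a local ACR-GNN$(\mathtt{mean})$ with $L$ layers computes a function of $\rho^{(L)}$. Encode the countably many values of the $\rho^{(\ell)}$ by reals that are linearly independent over $\mathbb Q$. A mean of codes determines their relative frequencies, and is $0$ only for the empty multiset. So an AC-GNN$(\mathtt{mean})$ can compute $\rho^{(L)}$. □

## 4 Sum Readout and Gated Terms

In this section we characterise the local classifiers of simple ACR-GNN$(\mathtt{sum})$. We add one construct to MPLang (Geerts, Steegmans, and Van den Bussche 2022).

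**Definition 8.** Gated terms, *or* terms *for short, are generated by*
$$e::=1\mid P_i\mid \alpha e\mid e+e\mid\mathsf{ReLU}(e)\mid\Diamond e\mid[g>0]\,e,$$
*where $1\le i\le d$, $\alpha\in\mathbb Q$, and $g$ is a* label-free *term, that is, one containing no $P_i$. At a node $v$ we let $P_i(v)=\lambda(v)_i$ and $(\Diamond e)(v)=\sum_{w\in N_G(v)}e(w)$. The* gate *$[g>0]\,e$ has value $e(v)$ if $g(v)>0$, and $0$ otherwise.*

*The* rank *of $1$ and $P_i$ is $0$. The rank of $[g>0]\,e$ is $\max(\mathrm{rk}(g)+1,\mathrm{rk}(e))$. Every other term has the maximal rank of its arguments. We let $\mathrm{GT}_k$ consist of the classifiers $e>0$ with $\mathrm{rk}(e)\le k$.*

If $\Diamond$ is nested at most $\ell$ times in $e$, then $e(v)$ depends only on $\mathsf{cr}^{(\ell)}(v)$. In particular, terms are local.

By induction, every term $e$ has a *denominator*: an integer $q\ge1$ such that $qe$ takes only integer values. Hence $\mathsf{ReLU}(qe)-\mathsf{ReLU}(qe-1)$ is the indicator of $e>0$. Indicators $x,y$ can be negated by $1-x$ and conjoined by $\mathsf{ReLU}(x+y-1)$. So every Boolean combination $\varphi$ of comparisons between terms of rank at most $k$ has an indicator term $\mathbb 1_\varphi$ of rank at most $k$. It is label-free if those terms are.

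We need two lemmas. The first implements a gate by subtracting a large number, as in the "big-M" encodings of integer programming. Readout supplies that number.

**Lemma 9.** *$\mathrm{GT}_k\le$ simple ACR$_k$-GNN$(\mathtt{sum})$.*

*Proof.* Let $\mathrm{rk}(e)\le k$, and let $q$ be a common denominator of all subterms of $e$. Put $W_0=1$ and $W_{i+1}=W_i+\Diamond W_i$, so that $1\le W_i\le W_{i+1}$. By induction on terms, there are positive integers $c$ and $\ell$ such that $|f(v)|\le cW_\ell(v)$ for all subterms $f$ of $e$ and all $(G,v)$. Define
$$R_0=1,\qquad R_{j+1}=\sum_{w\in V}cR_jW_\ell(w)\quad(0\le j<k).$$
Each $R_j$ is positive and the same at all nodes, and $R_{j+1}\ge R_j|f(v)|$ for all these $f$ and $v$. No multiplication is needed here: $R_jW_\ell$ is obtained from the term $W_\ell$ by replacing $1$ with $R_j$.

Let $f$ be a subterm of $e$ and let $0\le j\le k-\mathrm{rk}(f)$, where $f$ is label-free if $j\ge1$. By induction on $f$, we define a gate-free expression $f^{\langle j\rangle}$ over $R_0,\dots,R_k$ whose value is $R_jf$. We let $1^{\langle j\rangle}=R_j$ and $P_i^{\langle0\rangle}=P_i$. The translation commutes with linear operations, $\mathsf{ReLU}$, and $\Diamond$.

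For $f=[g>0]\,h$, the term $g$ is label-free and $j+1\le k-\mathrm{rk}(g)$. So we can put
$$Z=\mathsf{ReLU}\big(R_{j+1}-q\,\mathsf{ReLU}(g^{\langle j+1\rangle})\big),\qquad f^{\langle j\rangle}=\mathsf{ReLU}(h^{\langle j\rangle}-Z)-\mathsf{ReLU}(-h^{\langle j\rangle}-Z).$$
Where $g>0$, we have $qg\ge1$, so $Z=0$ and the value is $R_jh$. Elsewhere $Z=R_{j+1}\ge|R_jh|$ and the value is $0$.

A simple GNN evaluates the subexpressions of $e^{\langle0\rangle}$ one per layer. It stores each value $x$ as $(\mathsf{ReLU}(x),\mathsf{ReLU}(-x))$ and copies all earlier values. Only $R_1,\dots,R_k$ require readout layers. The last layer outputs $\mathsf{ReLU}(e)$, which is compared with $0$. □

For the converse, we cannot make a sum readout constant by adding components. We can, however, make it a fixed polynomial in the size of the graph.

**Lemma 10.** *Let $\mathcal N$ be a simple ACR$_k$-GNN$(\mathtt{sum})$ and let $\mathcal C$ be a non-empty class of graphs closed under $\sqcup$. There is a term $e$ of rank at most $k$ with the following property. For every $G\in\mathcal C$ there is $H$ such that $G\sqcup H\in\mathcal C$ and, for all nodes $v$ of $G$, $\mathcal N$ accepts $(G\sqcup H,v)$ if and only if $e(v)>0$.*

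*Proof.* Call a polynomial in $\mathbb Q[X]$ positive if its leading coefficient is, and define $\mathsf{ReLU}$ on $\mathbb Q[X]$ accordingly. We define local functions $\mathbf x^{(i)}$ whose values are vectors of polynomials. Their degrees will be at most the number of readout layers among the first $i$ layers.

Let $\mathbf x^{(0)}=\lambda$ and $\mathcal C_0=\mathcal C$. Since the degrees are bounded, Lemma 5 applies to $\mathbf x^{(i-1)}$. It gives a class $\mathcal C_i$, cofinal in $\mathcal C_{i-1}$, on which $\mathbf x^{(i-1)}$ has a fixed mean $\mathbf r_i$. On all graphs, put
$$\mathbf x^{(i)}(v)=\mathsf{ReLU}\Big(\mathbf x^{(i-1)}(v)\mathbf A_i+\sum_{w\in N_G(v)}\mathbf x^{(i-1)}(w)\mathbf C_i+X\mathbf r_i\mathbf D_i+\mathbf b_i\Big).$$
The bound on degrees grows by one if $\mathbf D_i\ne\mathbf0$, and is unchanged otherwise. Say that $v$ is *formally accepted* if $\mathbf x^{(L)}(v)$ passes the threshold test of $\mathcal N$ in the order of $\mathbb Q[X]$.

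Extend $G\in\mathcal C$ by further components to $G^*\in\mathcal C_L$. Take the union of $t$ copies of $G^*$, which has $n=t|G^*|$ nodes. On $G^*$, the signs of only finitely many polynomials are inspected by $\mathsf{ReLU}$ and by the threshold test. For large $t$, substituting $n$ for $X$ preserves all these signs. By induction on $i$, the actual features $\lambda^{(i)}$ on the union are the values of $\mathbf x^{(i)}$ at $X=n$. Indeed, the $i$th readout is $n$ times the mean of the preceding features, which is the value of $X\mathbf r_i$. So on this union $\mathcal N$ accepts exactly the formally accepted nodes.

It remains to define formal acceptance by a term. Call a function *good* if it has the form $y=\sum_{j=0}^ky_jX^j$, where $y_j$ is a term of rank at most $k-j$ that is label-free for $j\ge1$. Labels and fixed polynomials of degree at most $k$ are good. Linear operations and sums over neighbours preserve goodness.

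So does $\mathsf{ReLU}$. The coefficient of $X^k$ in $\mathsf{ReLU}(y)$ is $\mathsf{ReLU}(y_k)$. For $j<k$, let $p_j$ and $z_j$ be indicator terms stating that $\sum_{i>j}y_iX^i$ is positive and zero, respectively. They are label-free and have rank at most $k-j-1$. The coefficient of $X^j$ in $\mathsf{ReLU}(y)$ is
$$[p_j>0]\,y_j+[z_j>0]\,\mathsf{ReLU}(y_j),$$
which has rank at most $k-j$ and is label-free for $j\ge1$.

Thus all coordinates of $\mathbf x^{(L)}$ are good. Formal acceptance is a Boolean combination of comparisons of their coefficients with constants, and we let $e$ be its indicator term. □

The two lemmas give the characterisation.

**Theorem 11.** *For every $k\ge0$, $\mathrm{Loc}($simple ACR$_k$-GNN$(\mathtt{sum}))=\mathrm{GT}_k$.*

*Proof.* Terms are local, so Lemma 9 gives one inclusion. For the other, apply Lemma 10 to the class of all graphs. If $\mathcal N$ is local, then $\mathcal N(G,v)=\mathcal N(G\sqcup H,v)$, so $\mathcal N$ is equivalent to $e>0$. □

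A function is *semilinear* if it is definable in $(\mathbb R,+,<,0,1)$. Such functions are piecewise affine, but need not be continuous. They are exactly the compositions of rational affine maps and the function "if $x>0$ then $y$ else $z$" (Soeteman et al. 2026, Lemma 2.2).

**Corollary 12.** *Over unlabelled graphs, the local classifiers of simple ACR-GNN$(\mathtt{sum})$ are exactly the classifiers of AC-GNN$(\mathtt{sum})$ with semilinear combination functions and threshold classification.*

*Proof.* Apply Theorem 11 with $d=0$, so that all terms are label-free. Gates are semilinear, and the if-then-else function is $z+[x>0]\,(y-z)$. □

## 5 Comparison of Different Numbers of Readouts

In this section we show that the classes $\mathrm{GT}_k$ are all different. Let $\deg=\Diamond1$ and
$$g_0=\Diamond(\mathbb 1_{\deg=1}-\mathbb 1_{\deg=2}),\qquad g_{j+1}=\Diamond\big([g_j>0]\deg-[-g_j>0]\deg\big).$$
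Thus $g_{j+1}$ adds up the degrees of the neighbours, each taken with the sign of $g_j$. The rank of $g_j$ is $j$.

Fix $k\ge1$ and a term of rank less than $k$. Let $T$ be the set of its subterms, $T_s$ the set of those of rank at most $s$ (so $T_{-1}=\emptyset$), and $q$ a common denominator. We will construct two nodes that agree on $T$ but have opposite signs of $g_k$.

Pigeonhole arguments on integer-valued features are familiar from lower bounds for GNNs (Khalife and Basu 2023). To repeat such an argument once per rank, we use parts of a graph that differ only by a rescaling of edge multiplicities. A term that does not test for the difference notices it only up to a bounded error.

**Weighted Graphs** We describe graphs by the quotients of their equitable partitions. A *weighted graph* has labelled nodes and weights $\mu(x,y)\in\mathbb N$ with $\mu(x,x)=0$. We require positive rationals $n(x)$ with $n(x)\mu(x,y)=n(y)\mu(y,x)$ for all $x,y$. An *$(r,s)$-edge from $x$ to $y$* means $\mu(x,y)=r$ and $\mu(y,x)=s$. Terms are evaluated using $(\Diamond e)(x)=\sum_y\mu(x,y)e(y)$.

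**Lemma 13.** *For every weighted graph there is a graph whose nodes are copies of its nodes, at least one of each, such that every term has the same value at a node and at its copies.*

*Proof.* Scale $n$ so that all $n(x)$ are integers divisible by all non-zero weights, and take $n(x)$ copies of $x$. For each adjacent pair, joined by an $(r,s)$-edge from $x$ to $y$, split the copies of $x$ into groups of size $s$ and the copies of $y$ into groups of size $r$. The numbers of groups agree. Match the groups, and join matched groups completely. Every copy of $x$ then has $\mu(x,y)$ neighbours among the copies of $y$. The claim follows by induction on terms. □

**Gadgets** Let $m_0=1$, and let $m_1,\dots,m_k\ge2$ be chosen below. All labels are zero. Every gadget has a first *port* $a$ and a second port $b$.

A *$0$-gadget* has four nodes $a,b,a^\circ,b^\circ$, a $(2,1)$-edge from $a$ to $a^\circ$, and a $(1,2)$-edge from $b$ to $b^\circ$.

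For $j\ge1$ and $m=m_j$, a *$j$-gadget* consists of new ports $a,b$ and of *blocks* $1,\dots,m$. Block $i$ consists of a *hub* $c_i$ and two copies of one $(j-1)$-gadget, with ports $a_i,b_i$ and $a_i',b_i'$. Each of these four ports has a $(2^{m+i},2^{m-i})$-edge to $c_i$, and a $(1,1)$-edge to its *parent*. The parents follow one of three patterns:

| Block $i$ | Parent $a$ | Parent $b$ |
|---|---|---|
| neutral | $a_i,\ b_i$ | $a_i',\ b_i'$ |
| positive | $a_i,\ a_i'$ | $b_i,\ b_i'$ |
| negative | $b_i,\ b_i'$ | $a_i,\ a_i'$ |

Gadgets are weighted graphs: take $n=1$ on all ports, $n(c_i)=4^i$, $n(a^\circ)=2$, and $n(b^\circ)=\frac12$. Any two $j$-gadgets have naturally corresponding nodes. They differ only in their *wiring*, that is, in the patterns used at all levels.

A $j$-gadget with $j\geq1$ is *neutral* if its $m_j$ blocks are neutral. It is *switched* if one block $i$ is positive, one block $h<i$ is negative, and the others are neutral. The *swap* of a neutral gadget exchanges $a$ with $b$, exchanges the two copies in each block, and fixes the $m_j$ hubs.

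A $k$-gadget $\Gamma$ is *at stage $s$* if the $j$-gadgets in it are switched for $1\le j\le s$ and neutral for $j>s$. In that case:

$(*)$ For $j\ge s$, the two ports of a $j$-gadget have the same neighbours outside it, with the same weights, and its other nodes have none. Hence, for $j>s$, the swap of a $j$-gadget, extended by the identity, is an automorphism of $\Gamma$.

Let $J$ be an $s$-gadget in a $\Gamma$ at stage $s$. A *rescaling* of $J$ is a permutation $\pi$ of its nodes, together with numbers $0<\gamma(x)\le2^{m_s}$ for $x\in J$, such that:

1. $\pi$ exchanges the ports of $J$, and $\gamma=1$ on them;
2. $\mu(x,y)\gamma(y)=\gamma(x)\mu(\pi x,\pi y)$ for all $x,y\in J$;
3. every $g\in T_{s-1}$, evaluated in $\Gamma$, has the same sign at $x$ and $\pi x$, for all $x\in J$.

The essential point of the next lemma is that its bound does not depend on the much larger weights outside $J$.

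**Lemma 14.** *There is an integer $B_s$, depending only on $T$ and $m_1,\dots,m_s$, such that if $J$ has a rescaling, then its ports satisfy $|e(a)-e(b)|\le B_s$ for all $e\in T_s$.*

*Proof.* By Condition 1, it suffices to bound
$$\Delta(e)=\max_{x\in J}|e(x)-\gamma(x)e(\pi x)|.$$
We use induction on $e\in T_s$. We have $\Delta(1)\le2^{m_s}$ and $\Delta(P_i)=0$, and linear operations are immediate. Since $\mathsf{ReLU}$ is $1$-Lipschitz and commutes with positive scaling, $\Delta(\mathsf{ReLU}(e))\le\Delta(e)$. The test $g$ of a gate in $T_s$ belongs to $T_{s-1}$, so Condition 3 gives $\Delta([g>0]\,e)\le\Delta(e)$.

For $\Diamond e$, the contributions from outside $J$ cancel by $(*)$ and Condition 1. Condition 2 then gives
$$(\Diamond e)(x)-\gamma(x)(\Diamond e)(\pi x)=\sum_{y\in J}\mu(x,y)\big(e(y)-\gamma(y)e(\pi y)\big).$$
Finally, $\sum_{y\in J}\mu(x,y)$ is bounded in terms of $m_1,\dots,m_s$. □

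At stage $s<k$, the *profile* of block $i$ of an $(s+1)$-gadget consists of:

- the wiring of its $s$-gadgets;
- the signs of all terms of $T_s$ at $c_i$ and at each node of its first $s$-gadget;
- the differences $e(a_i)-e(b_i)$ for $e\in T_s$.

If the $s$-gadgets have rescalings, each difference has at most $2qB_s+1$ possible values. The number of profiles is then bounded in terms of $T$ and $m_1,\dots,m_s$. We choose $m_1,\dots,m_k$ in this order, making each $m_{s+1}$ larger than this bound.

**Lemma 15.** *There is a $k$-gadget at stage $k$ whose two ports agree on all terms of $T$.*

*Proof.* We construct $\Gamma_0,\dots,\Gamma_k$ on the same nodes such that $\Gamma_s$ is at stage $s$, all its $s$-gadgets have rescalings, and all terms of $T_s$ have the same values in $\Gamma_s$ and $\Gamma_{s+1}$. This suffices, because $T=T_{k-1}$ and, by $(*)$, the ports of $\Gamma_{k-1}$ agree on all terms.

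In $\Gamma_0$ all blocks are neutral. A rescaling of a $0$-gadget exchanges $a$ with $b$ and $a^\circ$ with $b^\circ$, and has $\gamma(a^\circ)=\frac12$ and $\gamma(b^\circ)=2$.

Suppose that $\Gamma_s$ is given. In every $(s+1)$-gadget, take the lexicographically first pair $h<i$ of blocks with equal profiles. Make block $i$ positive and block $h$ negative. By $(*)$, the two copies in any block of a higher gadget undergo the same changes, so they still have equal wirings. The result $\Gamma_{s+1}$ is therefore a $k$-gadget at stage $s+1$.

We show by induction on $e\in T_s$ that no value changes. Only $\Diamond e$ needs an argument. Consider an $(s+1)$-gadget. Its swap shows that, in $\Gamma_s$, we have $e(a)=e(b)$, $e(a_i')=e(a_i)$, and $e(b_h')=e(b_h)$. So a node whose parent changes keeps its sum. The port $a$ exchanges its neighbours $b_i,a_h$ for $a_i',b_h'$, and its sum changes by
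$$\big(e(a_i)-e(b_i)\big)-\big(e(a_h)-e(b_h)\big).$$
This is $0$, as the profiles are equal. The sum at $b$ changes by the opposite amount, and no other sum is affected.

It remains to give a rescaling of this $(s+1)$-gadget in $\Gamma_{s+1}$. Let $\pi$ act as the former swap on $a$, $b$, and the neutral blocks. Let it exchange the corresponding nodes of blocks $i$ and $h$. Put $\gamma(c_i)=2^{h-i}$, $\gamma(c_h)=2^{i-h}$, and $\gamma=1$ elsewhere.

Condition 1 is clear. Blocks $i$ and $h$ have equally wired $s$-gadgets and opposite patterns, so $\pi$ preserves all weights not involving $c_i$ or $c_h$. For a port $p$ adjacent to $c_i$, and $m=m_{s+1}$, we have
$$\mu(p,c_i)\gamma(c_i)=2^{m+h}=\mu(\pi p,c_h),\qquad \mu(c_i,p)=2^{m-i}=\gamma(c_i)\mu(c_h,\pi p),$$
and symmetrically for $c_h$. This gives Condition 2. In $\Gamma_s$, the map $\pi$ preserves the signs of all terms of $T_s$, by the swap and the equality of profiles. These values are unchanged in $\Gamma_{s+1}$, which gives Condition 3. □

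In contrast, $g_k$ detects the switches.

**Lemma 16.** *In a $k$-gadget at stage $k$, the ports satisfy $g_k(a)>0>g_k(b)$.*

*Proof.* Give level $0$ to the nodes of $0$-gadgets, and level $j$ to the two ports and $m_j$ hubs of each $j$-gadget. Levels of adjacent nodes differ by at most one. We show by induction on $j$ that $g_j$ is positive at the first port and negative at the second port of every $j$-gadget, and is zero at all levels above $j$.

The nodes $a^\circ$ have degree $1$, the nodes $b^\circ$ have degree $2$, and all others have degree at least $4$. So $g_0$ has values $2$ and $-1$ at the ports of a $0$-gadget, and is zero above level $0$.

Assume the claim for $j<k$. Then $g_{j+1}$ is zero above level $j+1$. Consider a $(j+1)$-gadget with $m=m_{j+1}$ blocks, positive block $i$, and negative block $h<i$. The outside neighbours of its ports have level $j+2$ and contribute nothing. In each block, the degree of a first port exceeds that of a second port by $\eta$, where $\eta=1$ if $j=0$ and $\eta=0$ otherwise. With $\delta=2^{m+i}-2^{m+h}$ we obtain
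$$g_{j+1}(a)=m\eta+2\delta,\qquad g_{j+1}(b)=m\eta-2\delta.$$
The claim follows since $\delta>m$. □

Lemmas 13, 15, and 16 show that the classifier $g_k>0$ is not in $\mathrm{GT}_{k-1}$. We can now state the hierarchy, and show that it does not rely on disconnected inputs.

**Theorem 17.** *For every $k\ge1$, the local classifier $g_k>0$ is expressible by a simple ACR$_k$-GNN$(\mathtt{sum})$. No simple ACR$_{k-1}$-GNN$(\mathtt{sum})$ agrees with it on all connected unlabelled graphs. In particular,*
$$\text{simple AC-GNN}(\mathtt{sum})=\mathrm{GT}_0<\mathrm{GT}_1<\mathrm{GT}_2<\cdots.$$

*Proof.* The first claim is Lemma 9, and the displayed chain follows from Theorem 11 and the preceding remark.

For the second claim, let $\mathcal N$ have $L$ layers, fewer than $k$ of them readout layers. Call an edge *plain* if it lies on a cycle and all nodes within distance $L$ of its ends have degree two. Let $\mathcal C$ consist of the unlabelled graphs with a plain edge in every component. Let $e$ be the term of rank less than $k$ given by Lemma 10.

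Lemmas 13, 15, and 16 give a graph with nodes $u,v$ such that $e(u)=e(v)$ and $g_k(u)>0>g_k(v)$. The components of $u$ and $v$ contain cycles, arising from the edges at the hub $c_1$. Let $\ell\geq1$ bound the nesting of $\Diamond$ in $e$ and $g_k$. Take the two trees of non-backtracking walks of length at most $\ell$ from $u$ and from $v$. Each has a node at depth $\ell$, at which we attach a long cycle. The union $G$ of the two resulting graphs is in $\mathcal C$, and its roots have the same $\mathsf{cr}^{(\ell)}$ as $u$ and $v$. By Lemma 10, $\mathcal N$ gives the same answer at both roots in some $G\sqcup H\in\mathcal C$.

Choose a plain edge $\{x_i,y_i\}$ in each component of $G\sqcup H$. Replace these edges by the edges $\{x_i,y_{i+1}\}$, with indices taken cyclically. The new graph is connected. All $x_i$ and $y_i$ had the same $\mathsf{cr}^{(L)}$, and hence the same features in every layer. By induction on layers, the replacement changes no feature. It takes place at distance greater than $\ell$ from the roots, so their values of $g_k$ are unchanged as well. Thus $\mathcal N$ is wrong at one of the roots. □

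For $k=1$, the same construction applies to LEAF. The classifier is in $\mathrm{GT}_1$, and in a $0$-gadget exactly the first port is adjacent to a leaf. So the calculation in Lemma 16 shows that LEAF is not in $\mathrm{GT}_0$.

None of these separations has a first-order witness. By Theorem 7, a local classifier of an ACR-GNN is expressible by an AC-GNN. If it is also first-order, then it is definable in graded modal logic, and so expressible by a simple AC-GNN$(\mathtt{sum})$ (Barceló et al. 2020).

We close the section by showing that tests must be label-free in Theorem 11. Let LABEL be defined like LEAF, but with a middle node satisfying $P_1$.

**Proposition 18.** *LABEL is expressible by an AC-GNN$(\mathtt{sum})$ with semilinear combination functions, but by no simple ACR-GNN$(\mathtt{sum})$.*

*Proof.* LABEL states that $\sum_{w\in N_G(v)}(2P_1(w)-1)\deg(w)>0$, and each summand is computed by one if-then-else. By Theorem 11, it remains to show that no term, of any rank, defines it.

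Let $T$ be the set of subterms of a term. Repeat the construction with $k=1$, but let a $0$-gadget consist of its two ports only, with $P_1$ true at the first. All other labels are zero. In $\Gamma_0$, exchanging these two ports is an automorphism of the underlying unlabelled weighted graph. So they agree on all label-free terms, and thus on the tests of all gates.

The proof of Lemma 14, with $\gamma=1$ and $\Delta(P_i)\le1$, now bounds $|e(a)-e(b)|$ for all $e\in T$. Define profiles using $T$ in place of $T_0$. The swap of the $1$-gadget preserves labels, so the switch in Lemma 15 yields a $1$-gadget whose ports agree on $T$. At these ports the sum above equals $2\delta$ and $-2\delta$, with $\delta$ as in Lemma 16. Lemma 13 completes the proof. □

## 6 Conclusions

We have determined what global readout adds for local classifiers in each architecture of Hauke and Wałęga (2026b). It adds nothing, except in simple GNNs with sum. There, $k$ readouts provide exactly $k$ levels of label-free gates, and each level is more expressive than the previous one. The choice of readout therefore matters even for local tasks, since mean readout never helps these networks.

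Some questions remain. The constants from Lemma 5 are shown to exist, and we do not know whether they can be computed from the GNN. Lemma 9 and the counting of profiles use common denominators, so we leave open the corresponding results for real weights and for smooth activation functions.

## AI Declaration

This paper, including its results and proofs, was produced by an AI system.
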